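# Policy Iteration for Kidney Acceptance with Retransplantation Can Visit Exponentially Many Control Limit Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney transplant may fail and return the patient to the waitlist. Ren, Fu, and Marcus added this possibility to the Markov decision process (MDP) model of offer acceptance and gave nine assumptions under which control limit policies are optimal. We show that this structure gives no polynomial bound on policy iteration in terms of the number of states. Without transplant failure, the number of iterations is at most linear. For every failure probability $\delta\in(0,1)$, we construct instances with $O(n)$ patient states and kidney types that satisfy all nine assumptions and on which policy iteration, started from the policy that rejects everything, needs more than $2^n$ iterations. Every policy visited is a control limit policy, so the bound also holds for monotone policy iteration. These instances use numbers with exponentially many bits. A second family has polynomial encoding length and the same behavior under the first eight assumptions. In both families the discount factor tends to one, as it must.

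## 1. Introduction

A patient who is offered a kidney must weigh it against the offers that may come later. Classical models of organ acceptance treat transplantation as the end of the decision process (David & Yechiali, 1985; Alagoz et al., 2007), which makes them optimal stopping problems. Ren, Fu, and Marcus (2022) observed that this is inadequate for incompatible kidneys, whose recipients face a higher risk of early graft loss. In their model a transplant can fail, and the patient then waits for another offer. Under nine monotonicity assumptions, they proved that an optimal policy has a control limit in each of patient state, kidney quality, and mismatch level.

One reason to seek such theorems is computational. Ren et al. present control limit policies as easy to compute, although they claim no iteration bound. The textbook way to exploit the structure is *monotone policy iteration*, which confines the improvement step of Howard's (1960) algorithm to monotone policies (Puterman, 1994, Section 6.11). For stopping problems, Howard's algorithm already needs only linearly many iterations (see, e.g., Bokanowski et al., 2009). We ask whether a comparable guarantee survives when failures are rare and all the structural assumptions hold.

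The behavior of policy iteration on unstructured MDPs is well studied. It is strongly polynomial for a fixed discount factor (Ye, 2011; Scherrer, 2016). Building on the parity games of Friedmann (2009), Fearnley (2010) proved an exponential lower bound, which Hollanders et al. (2012) extended to discounted rewards. The closest result to ours is that of Zhong and Ye (2026), who obtained $2^{\Omega(N)}$ iterations on deterministic MDPs with $N$ states and at most two actions per state. These constructions choose their transitions freely. They do not impose stochastic monotonicity, keep the iterates monotone, or require one action to end the process with probability close to one. To our knowledge, no superpolynomial lower bound was known for monotone policy iteration.

Our contributions are as follows.

1. Under all nine assumptions, any positive failure probability changes the worst-case number of iterations from linear to exponential, even though every iterate is a control limit policy (Theorem 1).
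2. Under the first eight assumptions, the same happens on instances of polynomial encoding length (Theorem 2).
3. The examples have one mismatch level. In that setting, their exponent is the largest possible, up to a constant factor, for a method that moves through distinct control limit policies (Corollary 1).

We borrow two ideas. A binary counter whose bits are cycles, kept from closing by competing exits, is due to Friedmann (2009). Fearnley and Savani (2016) used simultaneous improvement steps to evaluate circuits. Our main task is to make a counter work when acceptance almost always ends the process, and to fit it inside stochastically monotone transition laws.

Section 2 recalls the model, Section 3 states the results, Section 4 describes the construction, and Section 5 concludes. Proofs and parameter choices are in the appendices.

## 2. Model Formulation

### 2.1 States, Dynamics, and Rewards

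We use the model of Ren et al. (2022). The patient state is $h\in\{1,\dots,H+1\}$, with $H+1$ an absorbing death state that yields no offers or rewards. In each period a kidney state $k\in\{1,\dots,K+1\}$ is drawn from $\mathcal K(\cdot|h)$, where $K+1$ means no offer. A mismatch level $m\in\{1,\dots,M\}$ is drawn independently. Larger indices are worse.

- A patient who **waits** earns $c(h)\ge0$ and moves according to $\mathcal H(\cdot|h)$.
- A patient who **accepts** has a successful transplant with probability $1-\mathcal D(h,k,m)$, which earns $r(h,k,m)\ge0$ and ends the process. Otherwise the patient earns $c(h)$ and moves according to $\mathcal Q(\cdot|h)$.

Rewards are discounted by $\lambda<1$. We also write $\mathcal H$ and $\mathcal Q$ for the $H\times H$ matrices of transitions between living states.

### 2.2 Policy Iteration

A policy chooses an action at each triple $(h,k,m)$ with $h\le H$ and $k\le K$. Let $V(h)$ be its value before the offer is revealed. The values of waiting and accepting are

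$$W(h)=c(h)+\lambda(\mathcal HV)(h),\qquad T(h,k,m)=(1-\mathcal D)\,r+\mathcal D\,\big(c(h)+\lambda(\mathcal QV)(h)\big).$$

*Policy iteration* replaces the current policy by the one that accepts where $T>W$, waits where $T<W$, and is unchanged at ties. We count the iterations that change the policy.

We call a policy a *control limit policy* if its acceptance set is closed under increasing $h$, decreasing $k$, and decreasing $m$. Such a policy is at once patient-based, kidney-based, and match-based in the terminology of Ren et al.

### 2.3 Assumptions

Let $\overline{\mathcal H}(j|h)=\sum_{h'=j}^{H+1}\mathcal H(h'|h)$, define $\overline{\mathcal Q}$ likewise, and put $\bar r=(1-\mathcal D)r+\mathcal Dc$. We keep the numbering of Ren et al.

1. $r$ is nonincreasing in each argument.
2. $c$ is nonincreasing.
3. $\mathcal D$ is nondecreasing in each argument.
4. $\overline{\mathcal H}(j|h)$ and $\overline{\mathcal Q}(j|h)$ are nondecreasing in $h$.
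5. $\overline{\mathcal Q}\ge\overline{\mathcal H}$.
6. $\mathcal K(k|h)$ is nonincreasing in $h$ for $k\le K$.
7. $\sum_{h'=j}^H\mathcal H(h'|h)\le\sum_{h'=j}^H\mathcal H(h'|h+1)$ for $h<j\le H$.
8. For $h<H$, $k\le K$, and all $m$,
$$\frac{\bar r(h,k,m)}{\bar r(h+1,k,m)}-1\le\lambda\big(1-\mathcal D(h,k,m)\big)\big(\mathcal H(H+1|h+1)-\mathcal H(H+1|h)\big).$$
9. $\overline{\mathcal Q}(j|h)-\overline{\mathcal H}(j|h)$ is nonincreasing in $h$.

Their Theorems 3 and 4 give control limits in $m$ and $k$ under Assumptions 1–6. Their Theorem 5 gives a control limit in $h$ under all nine.

## 3. Complexity Results

We begin with the standard bound for stopping problems, which serves as the benchmark.

**Proposition 1.** *If $\mathcal D\equiv0$, policy iteration performs at most $HKM+1$ iterations from any initial policy.*

No positive failure probability is small enough to preserve a polynomial bound.

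**Theorem 1.** *For every $\delta\in(0,1)$ and $n\ge1$, there is an instance satisfying Assumptions 1–9, with $H=K=11n+4$, $M=1$, and $\mathcal D\equiv\delta$, on which policy iteration started from the policy that always waits*

1. *performs at least $2^{n+2}-3$ iterations, the first $2^{n+2}-3$ of them without ties, and*
2. *visits only control limit policies.*

*On living states, $c\equiv1$ and $r$ depends only on $k$.*

The numbers in our proof of Theorem 1 have exponentially many bits. The next result avoids this by dispensing with Assumption 9, which also fails in the numerical example of Ren et al. (see their Appendix B). The control limit structure that this assumption was meant to secure is retained.

**Theorem 2.** *Fix a rational $\delta\in(0,1)$. For every $n\ge1$, there is a rational instance satisfying Assumptions 1–8, with $H=K=16n+4$, $M=1$, $\mathcal D\equiv\delta$, and encoding length polynomial in $n$, for which both conclusions of Theorem 1 hold.*

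Restricting the search to control limit policies therefore does not help.

**Corollary 1.** *Both lower bounds apply to every variant of policy iteration that selects the greedy policy whenever that policy is unique and is a control limit policy. Conversely, when $M=1$, any sequence of distinct control limit policies has length at most $\binom{H+K}{H}\le2^{H+K}$.*

**Remark 1.** Policy iteration needs $O\big(\frac{HKM}{1-\lambda}\log\frac1{1-\lambda}\big)$ iterations as $\lambda\to1$ (Scherrer, 2016), so $1-\lambda$ must be exponentially small in any such example. The lower bounds extend to any $M$ by making the data independent of $m$.

## 4. Construction of the Examples

### 4.1 A Reduced System

We arrange that a patient in state $h$ is nearly indifferent about kidney type $h$. The relevant policies accept $(h,k)$ exactly when $k<h+\sigma_h$, for some $\sigma\in\{0,1\}^H$. All $2^H$ of them are control limit policies. We say that state $h$ *accepts* if $\sigma_h=1$ and *waits* otherwise.

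A *generator* is a matrix with zero row sums and nonnegative off-diagonal entries, called jump rates. Take $H\times H$ generators $\Lambda$ and $\Gamma$, each with total jump rate at most $1/8$ from every state. They will describe movement after waiting and after failure. For $\omega\in(0,1]$ put

$$\alpha=1+\omega-\frac\delta2,\qquad \kappa=\frac{\delta}{2\alpha}<1,\qquad \nu=\frac{\alpha}{H-1}.$$

Given $q\in\mathbb R^H$ and $\sigma$, define $v$ and $s$ by

$$\big((\omega I-\Lambda)v\big)_h=\nu\sigma_h(s_h-v_h),\qquad s=q+\kappa\Gamma v.\tag{1}$$

The system for $v$ is diagonally dominant with margin at least $\omega$, so it has a unique solution. We call $g_h=s_h-v_h$ the *gap* at $h$. The *reduced iteration* makes $h$ accept next if $g_h>0$ and wait next if $g_h<0$.

For an $H\times H$ matrix $P$, with row $H+1$ understood to be zero, let

$$\Delta_P(h,j)=\sum_{i\le j}\big(P(h,i)-P(h+1,i)\big),\qquad 1\le h,j\le H.$$

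Nonnegativity of $\Delta_P$ is the usual test for stochastic monotonicity (Keilson & Kester, 1977). We need three conditions.

- **(C1)** $\Delta_\Lambda$ and $\Delta_\Gamma$ are nonnegative off the diagonal.
- **(C2)** Either (a) $\Delta_\Gamma\le2\Delta_\Lambda$ off the diagonal, or (b) $\Gamma$ has no jumps to lower-numbered states.
- **(C3)** For some vector $\psi$, $(\omega I-\Lambda)\psi$ is nondecreasing and $(I-\kappa\Gamma)\psi$ is strictly increasing.

**Lemma 1.** *Under (C1)–(C3), there is an instance with $K=H$, $M=1$, $\mathcal D\equiv\delta$, and, on living states, $c\equiv1$ and $r=r(k)$, that satisfies Assumptions 1–8. In case (a) it also satisfies Assumption 9. Policy iteration from the policy that always waits visits only control limit policies. It reproduces the reduced iteration from $\sigma=0$, without ties, as long as the latter has no zero gap.*

### 4.2 A Binary Counter

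The counter consists of *units*, each with two states.

- **Gate** $j$, for $1\le j\le n$, has states $L_j$ and $R_j$. It is *closed*, written $\beta_j=1$, if both wait. Otherwise it is *open* and $\beta_j=0$.
- The $3n+1$ **registers** are $b_j,p_j,z_j$ for $1\le j\le n$, and $e$. Register $x$ has states $x^+$ and $x^-$. Its value is $1$ if both wait and $0$ if both accept.

There are also auxiliary states: *sinks*, which accept, and *relays*, which wait. Each gate receives a reset signal and a pointer,

$$\theta_j=1-2\sum_{i>j}p_i,\qquad \mu_j=2\Big(z_j+\sum_ip_i\Big)-1.$$

Each register has a test:

$$\tau_{b_j}=\beta_j\theta_j-\tfrac12,\qquad \tau_{p_j}=\beta_j\theta_j-b_j-\tfrac12,$$

$$\tau_e=\tfrac12-\sum_ip_i,\qquad \tau_{z_j}=\sum_{i<j}(1-b_i)-ne-\tfrac12.$$

We will make the reduced iteration obey the following rules.

- **(R1)** A register's next value is $1$ if its test is positive and $0$ otherwise.
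- **(R2)** A closed gate stays closed if $\theta_j=1$. If $\theta_j=-1$, both its states accept next.
- **(R3)** For an open gate with $\theta_j=1$, let $X=L_j$ if $\mu_j=1$ and $X=R_j$ if $\mu_j=-1$. If $X$ is its only accepting state, the gate closes. Otherwise $X$ becomes its only accepting state.

Thus a gate stays open while its pointer alternates. The registers pause the pointer of the lowest open gate and then reset the gates below it.

**Lemma 2.** *Start with all gate and register states accepting. Under (R1)–(R3), after $4N$ updates, $\sum_j\beta_j2^{j-1}=N$, for $0\le N<2^n$. Each of these updates changes $\sigma$.*

## 5. Conclusions and Future Research

Retransplantation preserves the control limit structure of the kidney acceptance problem under the assumptions of Ren et al. It does not preserve fast worst-case termination of policy iteration, however small the failure probability is.

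Our examples are not clinically calibrated. Health can improve, half of all failures are fatal, and the values of the iterates are very close together. The bounds concern exact termination of policy iteration, and linear programming still solves the model in time polynomial in its encoding length. We leave open whether an exponential example can have both polynomial encoding length and all nine assumptions, and whether one exists with offers independent of the patient state.

## Appendix A. Proofs

### Proof of Proposition 1

Here $T=r$ does not depend on the policy. Values never decrease under policy iteration, so neither does $W$. A triple that waits after some update therefore waits forever. Every iteration after the first shrinks the acceptance set. ∎

### Proof of Lemma 1

Add a constant to $\psi$ so that $d=(\omega I-\Lambda)\psi\ge0$. For small $\varepsilon>0$ set

$$\lambda=\frac1{1+\omega},\quad \mathcal H=I+\Lambda-\varepsilon\,\mathrm{diag}(d),\quad \mathcal Q=\tfrac12(I+\Gamma),\quad \mathcal K(k|h)=\frac{\mathbf 1\{k\ge h\}}H\ \ (k\le H).$$

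The remaining transition probability goes to death, and the remaining offer probability to $K+1$.

**Assumptions 2–9.** Assumptions 2, 3, and 6 are immediate. Off the diagonal,

$$\Delta_{\mathcal H}(h,j)=\Delta_\Lambda(h,j)+\varepsilon(d_{h+1}-d_h)\mathbf 1\{h<j\}\ge\Delta_\Lambda(h,j),\qquad \Delta_{\mathcal Q}(h,j)=\tfrac12\Delta_\Gamma(h,j).$$

On the diagonal, $0\le\Delta_{\mathcal Q}\le\frac12\le\Delta_{\mathcal H}$. Hence (C1) gives Assumption 4.

In case (a), $\Delta_{\mathcal Q}\le\Delta_{\mathcal H}$, which is Assumption 9. Summing this inequality over rows $h,\dots,H$ gives Assumption 5. In case (b), $\sum_{i\le j}\mathcal Q(i|h)$ is zero for $j<h$, and is at most $\frac12\le\mathcal H(h|h)$ for $j\ge h$. This again gives Assumption 5.

For $j\ge h+2$, Assumption 7 says $\Delta_\Lambda(h,j-1)\ge0$. For $j=h+1$, its left side is at most $\frac18$ and its right side is at least $\frac12$. In Assumption 8, the left side is zero and the death probability $\varepsilon d_h$ is nondecreasing.

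**Rewards.** Let $\phi$ be the value of always waiting. It solves $(\omega I-\Lambda+\varepsilon\,\mathrm{diag}(d))\phi=(1+\omega)\mathbf 1$, so

$$\phi=\frac{1+\omega}{\omega}(\mathbf 1-\varepsilon\psi)+O(\varepsilon^2).$$

Define the indifference rewards $\rho$ by

$$(1-\delta)\rho=\phi-\delta(\mathbf 1+\lambda\mathcal Q\phi)=\lambda\alpha(I-\kappa\Gamma)\phi-\delta\mathbf 1.$$

For small $\varepsilon$, the vector $\rho$ is strictly decreasing by (C3), and positive because $\alpha/\omega>1>\delta$. Set

$$r(k)=\rho_k+\frac{\eta\lambda\alpha}{1-\delta}\,q_k.$$

For small $\eta>0$ these rewards are positive and decreasing, so Assumption 1 holds.

**The iteration.** Write the value of the policy indexed by $\sigma$ as $V=\phi+\eta v$. Then

$$T(h,k)-W(h)=(1-\delta)(\rho_k-\rho_h)+\eta\lambda\big(\alpha q_k+((\delta\mathcal Q-\mathcal H)v)_h\big).\tag{2}$$

Put $a=\alpha q+(\delta\mathcal Q-\mathcal H)v$. Types $k<h$ are never offered in state $h$, so policy evaluation reads

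$$(1+\omega)v_h-(\mathcal Hv)_h=\sigma_ha_h/H.$$

Substituting for $\mathcal Hv$ in the definition of $a$ gives $(1-\sigma_h/H)a_h=\alpha(s_h-v_h)$, with $s=q+\kappa\Gamma v$. Thus $v$ solves (1) with $\varepsilon d_hv_h$ added on the left. In particular $v$ does not depend on $\eta$, and for $k=h$ the expression (2) has the sign of $s_h-v_h$.

There are finitely many $\sigma$. Choose $\varepsilon$ so small that every nonzero gap of (1) keeps its sign. Then choose $\eta$ so small that, for all $\sigma$ and $k\ne h$, the expression (2) has the sign of $h-k$. The policies indexed by $\sigma$ are now closed under improvement, and their updates agree with the reduced iteration. Finally, always waiting has the same value $\phi$ as the policy $\sigma=0$, and the same successor. ∎

### Proof of Lemma 2

Suppose the configuration is as in row 0 below, as it is initially with $\beta=0$. Let $i$ be the lowest open gate, $\mathbf 1_i$ the $i$th unit vector, and $\beta'$ the binary successor of $\beta$.

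| Step | Closed gates | Accepting states of open gates | $b$ | $p$ | $e$ | $z_j$ | $\mu_j$ |
|---|---|---|---|---|---|---|---|
| 0 | $\beta$ | $L$, or both | $\beta$ | $0$ | 0 | 0 | $-1$ |
| 1 | $\beta$ | $R$ | $\beta$ | $0$ | 1 | $\mathbf 1\{j>i\}$ | $2z_j-1$ |
| 2 | $\beta+\mathbf 1_i$ | $L$ | $\beta$ | $0$ | 1 | 0 | $-1$ |
| 3 | $\beta+\mathbf 1_i$ | $R$ | $\beta+\mathbf 1_i$ | $\mathbf 1_i$ | 1 | 0 | $1$ |
| 4 | $\beta'$ | both if $j<i$, otherwise $L$ | $\beta'$ | $0$ | 0 | 0 | $-1$ |

We have $\theta_j=1$ throughout, except in row 3, where $\theta_j=-1$ for the gates $j<i$. Those gates are all closed. Each row now follows from the preceding one by (R1)–(R3). Row 4 has the form of row 0, so induction completes the proof. ∎

### Implementing the Rules

All rates will depend on a small parameter $t>0$. Each state gets a *scale* $S_h>0$, and we put $w_h=v_h/S_h$. The two states of a unit $U$ share a scale $S_U$ and a *leak rate* $\ell_U$. Gate $j$ also has a *cycle rate* $f_j$ and a *pointer strength* $\gamma_j$. For registers put $f=0$. We require

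$$\ell=O(t)\ \text{ for all units},\qquad f,\ \ \frac\gamma S,\ \ \frac{\ell S}{f\gamma}=O(t)\ \text{ for gates}.\tag{3}$$

Implied constants depend only on $n$ and $\delta$. Note that (3) implies $\ell/f=O(t)$ for gates.

**Affine forms.** In $\theta_j$, $\mu_j$, and the tests, replace each register value $x$ by

$$\hat x=1-2(w_{x^+}-w_{x^-}).$$

Write the resulting form $\hat\theta_j$ as $G_j-E_j$, where $G_j$ collects the nonconstant terms with positive coefficients. In the tests, also replace $\beta_j\theta_j$ by $w_{Y_j}-E_j$. Here $Y_j$ is a relay in Appendix B.1 and is $R_j$ itself in Appendix B.2. Split each resulting test in the same way, $\hat\tau_x=G_x-E_x$.

Each unit $U$ now has a linear form $G_U$ and an affine form $E_U$, both with nonnegative coefficients on the variables. They involve only entries that precede $U$ in the list

$$\text{gate }n,\ Y_n,\ b_n,\ p_n,\ \dots,\ \text{gate }1,\ Y_1,\ b_1,\ p_1,\ e,\ z_1,\dots,z_n.\tag{4}$$

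The forms $E_U$ involve only register states.

**Links.** Each state $h$ of a unit $U$ gets the following jumps, which we call links.

- For each term $aw_y$ of $G_U$, there is a $\Lambda$-link from $h$ to $y$ of rate $a\ell_US_U/S_y$.
- For each term $aw_y$ of $E_U$, there is a $\Gamma$-link from $h$ to $y$ of rate $aS_U/(\kappa S_y)$.

In addition, for each $x\in\{z_j,p_1,\dots,p_n\}$, there are $\Gamma$-links from $L_j$ to $x^-$ and from $R_j$ to $x^+$, both of rate $4\gamma_j/(\kappa S_x)$. These implement

$$\hat\mu_j=2n+1+4\sum_x(w_{x^-}-w_{x^+}).$$

Let $\zeta_h=\pm\frac14$ at $x^\pm$ and $\zeta_h=0$ at gate states. Set $q^0_h=S_U(E_U(0)+\zeta_h)$, with an extra $(2n+1)\gamma_j$ at $L_j$. Set $q^0=0$ at auxiliary states.

**Local equations.** Call $\sigma$ *admissible* if sinks accept and relays wait. From here on, $o(x)$ denotes a quantity bounded in absolute value by $O(t)\,x\,(1+\|w\|_\infty)$. Appendix B completes the generators so that, with $q=q^0$, the following hold for every admissible $\sigma$:

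$$w_h=o(1)\ \text{ at sinks},\qquad w_{Y_j}=w_{R_j}+o(1),\tag{5}$$

$$\ell(v_h-SG)+f(v_h-v_{h'})=\nu\sigma_hg_h+o(\ell S),\tag{6}$$

$$s_h=S(E+\zeta_h)+o(S),\tag{7}$$

$$s_L-s_R=\gamma\hat\mu+o(\gamma)+O(t)(v_L-v_R).\tag{8}$$

In (6) and (7), $h$ is either state of a unit and $h'$ is the other. Equation (8) applies to gates. Unit subscripts are omitted.

**Lemma 3.** *Assume (3) and (5)–(8), and let $t$ be small. If $\sigma$ is admissible and the two states of each register agree, the reduced iteration obeys (R1)–(R3), with nonzero gaps in every case these rules cover.*

### Proof of Lemma 3

**Values.** At an accepting state of any unit, (6) gives $g_h=o(S)$. By (7), $w_h=E+\zeta_h+o(1)$. At a waiting register state, (6) gives $w_h=G+o(1)$.

For a gate, adding and subtracting the two instances of (6) gives

$$\nu(\sigma_Lg_L+\sigma_Rg_R)=\ell S(w_L+w_R-2G)+o(\ell S),\tag{9}$$

$$\nu(\sigma_Lg_L-\sigma_Rg_R)=(\ell+2f)(v_L-v_R)+o(\ell S).\tag{10}$$

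If the gate is closed, these show that $w_L$ and $w_R$ both equal $G+o(1)$. If exactly one state accepts, then (6) at the other state, together with (3), gives

$$v_L-v_R=o(\gamma).\tag{11}$$

So in every open gate, $w_L$ and $w_R$ both equal $E+o(1)$.

Substituting along the list (4) and using (5), we get $\|w\|_\infty\le O(1)+O(t)(1+\|w\|_\infty)$. Hence $\|w\|_\infty=O(1)$ for small $t$, and each $o(x)$ is $O(tx)$.

It follows that $\hat x=x+O(t)$ for every register. Consequently $\hat\theta_j=\theta_j+O(t)$ and $\hat\mu_j=\mu_j+O(t)$. Also $w_{Y_j}-E_j=\beta_j\theta_j+O(t)$, and so $\hat\tau_x=\tau_x+O(t)$.

**Gaps.** There are four cases.

1. *Register.* At a waiting state, $g_h=S(\zeta_h-\tau+O(t))$. At an accepting state, (6) gives $\nu g_h=\ell S(\zeta_h-\tau+O(t))$. Since $|\tau|\ge\frac12$ and $|\zeta_h|=\frac14$, rule (R1) follows.

2. *Closed gate.* Both gaps equal $S(-\theta+O(t))$, which gives (R2).

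3. *Gate with one accepting state $h$, and $\theta=1$.* By (9), $\nu g_h=\ell S(-2+O(t))$. This gap is negative and is $O(t\gamma)$ in size. By (8) and (11), $g_L-g_R=\gamma(\mu+O(t))$. The other state therefore has a positive gap if it is $X$ and a negative gap otherwise, as (R3) requires.

4. *Gate with both states accepting.* By (8),
$$g_L-g_R=\gamma(\mu+O(t))-(1+O(t))(v_L-v_R).$$
Combining this with (10) gives $v_L-v_R=\gamma(\mu+O(t))$. Then (10) gives $\nu(g_L-g_R)=2f\gamma(\mu+O(t))$, while (9) gives $\nu(g_L+g_R)=O(\ell S)=O(tf\gamma)$. Thus $g_L$ has the sign of $\mu$ and $g_R$ has the opposite sign. This completes (R3). ∎

The last lemma keeps the auxiliary states fixed and starts the counter.

**Lemma 4.** *Suppose every non-sink state has $\Lambda$-rate at least $\omega$ into the sinks. Then $q^0$ can be replaced by a vector $q$ with the following properties.*

1. *At $\sigma=0$, gaps are negative at relays and positive elsewhere.*
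2. *At every admissible $\sigma$, gaps are positive at sinks, negative at relays, and unchanged at unit states.*

### Proof of Lemma 4

Let $\chi$ equal $1$ on sinks and satisfy $(\omega I-\Lambda)\chi=0$ elsewhere. By the maximum principle, $0\le\chi\le1$. At a non-sink state where $\chi$ is smallest, $\omega\chi_h=(\Lambda\chi)_h\ge\omega(1-\chi_h)$. Hence $\chi\ge\frac12$, and so $(I-\kappa\Gamma)\chi>0$. On sinks, $(\omega I-\Lambda)\chi\ge\omega$. Put

$$q=q^0+Z\big((I-\kappa\Gamma)\chi+\nu^{-1}(\omega I-\Lambda)\chi\big).$$

For admissible $\sigma$, substitution in (1) shows that $v$ increases by $Z\chi$ and $g$ increases by $Z\nu^{-1}(\omega I-\Lambda)\chi$. The latter vanishes off the sinks. For large $Z$, all sink gaps are positive and $q>0$.

Now lower $q$ at the relays until it is negative there and all relay gaps are negative for admissible $\sigma$. Since relays wait, this changes no value and no other gap. At $\sigma=0$ we have $v=0$ and $g=q$, which proves the first property. ∎

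### Proof of Theorems 1 and 2

Appendix B gives two systems satisfying (C1)–(C3), (3), (5)–(8), and the hypothesis of Lemma 4. The first has $11n+4$ states and satisfies (C2a). The second has $16n+4$ states and satisfies (C2b).

By Lemma 4, the first update from $\sigma=0$ produces the initial configuration of Lemma 2, and later iterates stay admissible. Lemmas 2 and 3 give $4(2^n-1)$ further updates without zero gaps. The total is $2^{n+2}-3$. Lemma 1 transfers this run to a kidney acceptance instance.

It remains to bound the encoding length in the second system. There, every rate and scale has the form $at^i$ with $|i|=O(n)$, up to sums of such terms and the factor $1/\kappa$, where $a$ is an integer of size $O(n)$. For fixed $\delta$, the constants in (3) and (5)–(8) are polynomial in $n$. Substitution along (4) increases them to at most $(2n)^{O(n)}$. So $t$ can be a power of two with $\log(1/t)=O(n\log 2n)$.

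The vector $\chi$ solves a rational system of polynomial size. The matrix of (1) has an inverse of norm at most $1/\omega$, with or without the $\varepsilon$ term. Hence $Z=2^{\mathrm{poly}(n)}$ suffices. By Cramer's rule, all nonzero gaps, and all increments of $(I-\kappa\Gamma)\psi$, have magnitude at least $2^{-\mathrm{poly}(n)}$. The same norm bound controls the perturbations in Lemma 1. Thus first $\varepsilon$ and then $\eta$ can be chosen as $2^{-\mathrm{poly}(n)}$, and all data have polynomially many bits. ∎

### Proof of Corollary 1

In each of the first $2^{n+2}-3$ iterations, the greedy policy is unique and is a control limit policy, so any such variant selects it. When $M=1$, a control limit policy corresponds to a nondecreasing sequence of $H$ numbers in $\{0,\dots,K\}$. There are $\binom{H+K}{H}$ such sequences. ∎

## Appendix B. Selection of Parameters

We use two elementary facts. First, suppose every state $h$ jumps to $\Phi(h)$ at a common rate $\xi$, where $\Phi$ is nondecreasing. With $\Phi(H+1)=H+1$, this generator has off-diagonal entries

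$$\Delta(h,j)=\xi\,\mathbf 1\{\Phi(h)\le j<\Phi(h+1)\}\ge0.\tag{12}$$

Second, if $u_j=\psi_{j+1}-\psi_j$, summation by parts gives, for any generator $P$ and $h<H$,

$$(P\psi)_{h+1}-(P\psi)_h=\sum_{j<H}\Delta_P(h,j)u_j.\tag{13}$$

In both systems all rates are $O(t)$, so the total rates are at most $1/8$ for small $t$. At a sink, (1) with $q=q^0$ reads

$$(\nu+\omega)v_h=\big((\Lambda+\nu\kappa\Gamma)v\big)_h.$$

To prove (5) at a sink $h$, it therefore suffices to check that each jump from $h$ has rate times target scale $O(tS_h)$.

### B.1 Parameters for Theorem 1

**States.** The gates are nested, with slower gates outside faster ones. Define consecutive intervals of states by

$$I_0=(A_0,\ \text{all register states},\ B_0),\qquad J_j=(A_j,\ I_{j-1},\ Y_j,\ B_j),\qquad I_j=(L_j,\ J_j,\ R_j),$$

for $1\le j\le n$. The $A$'s and $B$'s are sinks and the $Y$'s are relays. The whole state space is $I_n$, which has $11n+4$ states.

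Put $t_0=t$, $t_{j+1}=t_j^{32}$, and $\omega=t_{n+1}$. The scales, for $j\ge1$, are as follows.

| States | $A_0,B_0$ | $z_j^\pm$ | $e^\pm$ | $p_j^\pm$ | $b_j^\pm$ | $A_j,B_j$ | $L_j,R_j,Y_j$ |
|---|---|---|---|---|---|---|---|
| Scale | $t$ | $1$ | $t^{-2}$ | $t_j^{-1}$ | $t_j^{-2}$ | $t_j^{-5}$ | $t_j^{-9}$ |

For gate $j$ take $f_j=t_j^{10}$, $\gamma_j=t_j^{11}$, and $\ell_j=t_j^{31}$. For registers take $\ell=(|I_0|+1)t$. Then (3) holds.

**Jumps.** *Mixing* an interval $[h_1,h_2]$ with intensity $\xi$ means that each state $h$ in it jumps to $h_2$ at rate $\xi(h-h_1+1)$ and to $h_1$ at rate $\xi(h_2-h+1)$. Jumps from a state to itself are ignored. Off the diagonal, this generator has

$$\Delta(h,j)=\xi\,\mathbf 1\{h_1-1\le h\le h_2,\ \ h_1\le j<h_2\}.$$

Both $\Lambda$ and $\Gamma$ mix $I_0$ with intensity $t$, each $J_j$ with intensity $t_j^6$, and each $I_j$, $j\ge1$, with intensity $f_j$. Each also contains its links. In $\Lambda$ only, we add

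- jumps from $Y_j$ and $B_j$ to $R_j$ at rate $t_j^5$, and
- leaks from $L_j$ and $R_j$ to $A_0$ at rate $\ell_j$.

Every non-sink state then has $\Lambda$-rate at least $\omega$ into sinks.

**Conditions (C1) and (C2a).** Each link or leak has both ends in a mixed interval, and its rate is $O(t)$ times that interval's intensity:

| Jump | Rate | Interval | Intensity |
|---|---|---|---|
| register to register | $O(t^2)$ | $I_0$ | $t$ |
| register to $Y_j$ | $O(t_j^7)$ | $J_j$ | $t_j^6$ |
| link or leak from gate $j$ | $O(t_j^{11})$ | $I_j$ | $t_j^{10}$ |

A jump from $h$ to $y$ changes $\Delta$ only in rows $h-1$ and $h$ and in columns $\min(h,y)\le j<\max(h,y)$, and by at most its rate. The jumps from $Y_j$ and $B_j$ to $R_j$ form a nondecreasing map, so (12) applies to them. If $\Delta_{\rm mix}$ denotes the total contribution of mixing, then off the diagonal

$$\Delta_\Gamma=(1+O(t))\Delta_{\rm mix},\qquad \Delta_\Lambda\ge(1-O(t))\Delta_{\rm mix}$$

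entrywise. This proves (C1) and (C2a).

**Condition (C3).** Take $d_h=h$ and

$$\psi=(\omega I-\Lambda)^{-1}d=\sum_{i\ge0}(1+\omega)^{-i-1}(I+\Lambda)^id.$$

The stochastic matrix $I+\Lambda$ preserves nondecreasing vectors, so all increments $u_j$ of $\psi$ are positive. Since $(\omega I-\Lambda)\psi$ increases, (13) gives

$$\sum_{j<H,\ j\ne h}\Delta_\Lambda(h,j)u_j\le\big(\omega+|\Delta_\Lambda(h,h)|\big)u_h=O(t)u_h.$$

By (C2a) and $\Delta_\Gamma(h,h)\le0$, the $h$th increment of $\Gamma\psi$ is at most $O(t)u_h$. Hence $(I-\kappa\Gamma)\psi$ is strictly increasing.

**Equations (5)–(8).** Let $h\in I_j$. A jump from $h$ caused by mixing $J_i$ or $I_i$, with $i>j$, has rate $O(t_i)$. Its rate times its target's scale is also $O(t_i)$, because $t_i^6t_i^{-5}=t_i^{10}t_i^{-9}=t_i$. These *outer* jumps and the term $\omega v_h$ therefore contribute at most

$$O(t_{j+1})(1+S_h)\|w\|_\infty\tag{14}$$

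to the expressions in (1). We check each kind of state.

- *Sinks.* From $A_0$ and $B_0$, rate times target scale is $O(t^2)$. From $A_j$ and $B_j$ it is $O(t_j^5t_j^{-9})=O(t_j\cdot t_j^{-5})$. This gives (5).

- *Relays.* Apart from its jump of rate $t_j^5$, the state $Y_j$ has only outer jumps and jumps of rate $O(t_j^6)$ to states of scale at most $t_j^{-9}$. So (1) gives $t_j^5(w_{Y_j}-w_{R_j})=O(t_j^6)\|w\|_\infty$, as (5) requires.

- *Registers.* Mixing $I_0$ contributes $\ell v_h+O(t^2)\|w\|_\infty$ to $-(\Lambda v)_h$. The $\Lambda$-links contribute $-\ell SG+O(t\ell)v_h$. Since $S\ge1$, the term (14) with $j=0$ is $o(\ell S)$. This gives (6). The targets of the $\Gamma$-links, together with $q^0_h$, contribute $S(E+\zeta_h)$ to $s_h$. All other terms are $o(S)$, which gives (7).

- *Gates.* For gate $j$, the term (14) is $O(t_j^{23})\|w\|_\infty$. This is $o(\ell S)$ and $o(\gamma)$, because $\ell S=t_j^{22}$. Mixing $I_j$ supplies $f(v_h-v_{h'})$, the leak supplies $\ell v_h+o(\ell S)$, and the links act as for registers. The pointer terms are $o(S)$. This gives (6) and (7). The $\Gamma$-links from $L_j$ and from $R_j$ have the same total rate $\xi=O(t)$, and those representing $E_j$ have the same targets. Hence
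$$s_L-s_R=\gamma\hat\mu-\kappa(2f+\xi)(v_L-v_R)+o(\gamma),$$
which is (8).

### B.2 Parameters for Theorem 2

**States.** Place each unit between two sinks of its own, forming a *block* of four consecutive states. Put the gate blocks first, followed by the register blocks in the reverse of the order (4). There are $4(4n+1)=16n+4$ states and no relays, and $Y_j=R_j$. Every $\Gamma$-link points to a later block.

| States | sinks | $z_j^\pm$ | $e^\pm$ | $p_j^\pm$ | $b_j^\pm$ | $L_j,R_j$ |
|---|---|---|---|---|---|---|
| Scale | $t^2$ | $1$ | $t^{-1}$ | $t^{-3j+1}$ | $t^{-3j}$ | $t^{-3j-1}$ |

All gates have $\gamma=t$ and $f=t^{3n+4}$. All units have $\ell=t^{6n+7}$, and $\omega=t\ell$. Then (3) holds. The $\Lambda$-links have rate $O(t\ell)$ and the $\Gamma$-links have rate $O(t)$.

**Jumps.** In $\Lambda$, every state jumps to state $1$, which is a sink, at rate $\ell\ge\omega$. In addition, the four states of the block of gate $j$ jump to $L_j$ at rate $f$ and to $R_j$ at rate $f$.

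We extend each link to a nondecreasing map. For a link from $h$ to $y$, let $A<B$ be the sinks in the block of $y$, and define

$$\Phi(i)=\begin{cases}A,&i<h,\\ y,&i=h,\\ B,&i>h.\end{cases}$$

For a $\Lambda$-link, every state $i$ jumps to $\Phi(i)$ at the link's rate. For a $\Gamma$-link, it jumps to $\max(i,\Phi(i))$. Both generators are now sums of generators of nondecreasing maps, so (12) gives (C1). Condition (C2b) holds by construction.

**Condition (C3).** Let $\psi$ have increments $u_h=1$ within blocks and $u_h=1/\ell$ between blocks. A map $\Phi$ of rate $\xi$ contributes

$$\xi\big(\psi_{\Phi(h+1)}-\psi_{\Phi(h)}-u_h\big)$$

to the $h$th increment of $\Lambda\psi$ or $\Gamma\psi$.

For a link this is at most $3\xi$, since the image of $\Phi$ lies in one block. The same bound holds for $\max(i,\Phi(i))$, along which $\psi$ has increment at most $\max(u_h,3)$. The jump to state $1$ contributes $-\ell u_h$. The maps within gate blocks contribute at most zero within blocks and $O(f)$ between blocks.

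The increments of $\Lambda\psi$ are thus at most $O(t\ell)-\ell<0$ within blocks and at most $O(t)-1<0$ between blocks. Those of $\Gamma\psi$ are at most $O(t)<u_h$. This proves (C3).

**Equations (5)–(8).** A sink jumps either to another sink at rate $O(t)$, or to a gate state at rate $f$. In both cases rate times target scale is $O(t^3)$, which gives (5).

At a unit state, the leak, the cycle jumps, and the state's own links give the main terms of (6) and (7), as in Appendix B.1. Every other jump goes to a sink, at rate $O(t\ell)$ in $\Lambda$ or $O(t)$ in $\Gamma$. These contribute $o(\ell S)$ and $o(S)$, respectively, so (6) and (7) hold.

Finally, $L_j$ and $R_j$ precede all register blocks, so both jump under every $\Gamma$-link and have the same total $\Gamma$-rate, which is $O(t)$. The values of the sinks they reach contribute $O(t^3)\|w\|_\infty=o(\gamma)$. The terms representing $E_j$ cancel in $s_L-s_R$, and the pointer terms give $\gamma\hat\mu$. This is (8).
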